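\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[parfill]{parskip}
\usepackage[shortlabels]{enumitem}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
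\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZero}{\mathbf{0}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\makeatletter
\def\thm@space@setup{\thm@preskip=\parskip \thm@postskip=0pt}
\makeatother

\title{A short proof that regularized gradient descent learns\\ low-degree plus sparse polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nichani, Bai and Lee \cite{nbl} proved that a wide two-layer network, trained by perturbed gradient descent on a regularized loss, learns the sum of a dense degree $k$ polynomial and a sparse degree $k+1$ polynomial from $\tilde O(d^k)$ samples. Their proof fits the dense part with the linear (NTK) term of the network's Taylor expansion and the sparse part with the quadratic (QuadNTK) term. Keeping the two apart takes a detailed spectral analysis of the NTK.

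We give a short proof of their theorem that uses no information about this spectrum. The main observation is that the quadratic term can express the dense part too, at no greater cost in norm than the sparse part. We may therefore choose the regularization weights so that the whole linear term is suppressed. The landscape analysis then reduces to one inequality that holds at every point. We also prove convergence directly, with a potential function that decreases in expectation at each step. The network, the regularizers and the update rule are unchanged, and $O(R^2d^k\eps^{-2})$ samples suffice for test loss $\eps$ when the sparse part has $R$ terms.
\end{abstract}

\section{Introduction}

A wide neural network whose weights stay close to their initial values behaves like a kernel method, with the Neural Tangent Kernel (NTK) as its kernel \cite{jacot,chizat}. This accounts for the success of gradient descent on the training set, but it carries the statistical limits of kernels with it. On the sphere in $d$ dimensions, the NTK needs about $d^{k+1}$ samples to learn a component of degree $k+1$, even one that depends on a single direction \cite{gmmm}.

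One way past this limit is to keep a second term of the Taylor expansion. Consider the network
\begin{equation}\label{eq:net}
f(\bx;\bW)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\bw_{0,j}^T\bx+\bw_j^T\bx)\approx f_L(\bx;\bW)+f_Q(\bx;\bW),
\end{equation}
where $\bW=[\bw_1,\dots,\bw_m]$ is the displacement from initialization and $f_L,f_Q$ are linear and quadratic in $\bW$. Bai and Lee \cite{bl} randomized the network to remove $f_L$, and showed that $f_Q$ learns $(\bbeta^T\bx)^{k+1}$ from about $d^k$ samples. Nichani, Bai and Lee \cite{nbl} trained the network \eqref{eq:net} itself, with four regularizers. They obtained the same sample complexity when an arbitrary polynomial of degree $k$ is added to the target. Most of their proof deals with the coexistence of $f_L$ and $f_Q$, which suggests a question:

\begin{center}
\textbf{Q: Does the theorem require the linear term to learn anything?}
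\end{center}

It does not, and this leads to a much shorter proof.

\subsection{Motivation}

\paragraph{The Cost of a Dense Polynomial.} At infinite width, the quadratic term computes functions of the form $\EE_\bu[\sigma''(\bu^T\bx)\,\bx^T\bA(\bu)\bx]$, where $\bu$ is a random initial weight and $\bA(\bu)$ is a symmetric matrix. About $d\cdot\EE\|\bA(\bu)\|_*^2$ samples suffice to learn such a function, where $\|\cdot\|_*$ is the nuclear norm. For the sparse target $(\bbeta^T\bx)^{k+1}$, the random features $\sigma''(\bu^T\bx)$ must supply a polynomial of degree $k-1$. This costs $d^{k-1}$ in squared norm, and $\bA$ has rank one.

Splitting a dense polynomial into powers of linear forms gives a poor bound, because there are many terms. Euler's identity does better. If $h$ is homogeneous of degree $k\ge2$, then
\begin{equation}\label{eq:euler}
k(k-1)\,h(\bx)=\bx^T\nabla^2h(\bx)\,\bx .
\end{equation}
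Now the features need only supply degree $k-2$, which costs $d^{k-2}$. The matrix may have full rank, which costs a further factor $d$. The total is again $d^{k-1}$.

\paragraph{Suppressing the Linear Term.} Once $f_Q$ can fit the entire target, all we need from $f_L$ is that it be small. Two of the regularizers in \cite{nbl} are the top and bottom spectral parts of the quadratic form $\EE[f_L(\bx;\bW)^2]$. If both receive the same large weight, they add up to this form, and the eigenvalues play no further role.

\subsection{Our Contributions}

We reprove the main theorem of \cite{nbl} as Theorem~\ref{thm:main}. The proof keeps the four stages of the original and shortens each of them.
\begin{itemize}
\item \emph{Expressivity.} Explicit formulas for $\bA(\bu)$ replace the kernel decomposition, the eigenvalue gaps and the chain of Davis--Kahan estimates.
\item \emph{Landscape.} One computation on the true loss replaces the localization of stationary points and the coupling of losses, gradients and Hessians with those of a surrogate model.
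\item \emph{Optimization.} A one-step drift bound replaces both the saddle-escape theorem of \cite{jin} and the induction that keeps the iterates bounded.
\item \emph{Generalization.} Only the quadratic function class has to be controlled.
\end{itemize}
The only outside results we use are textbook facts about spherical harmonics and concentration. Sections 2 and 3 give the setting and the theorem, and Section 4 states the steps of the proof. The appendices prove every step in full.

\subsection{Related Work}

The problem, the regularizers $\cR_1,\cR_2,\cR_3$ and the theorem are due to Nichani, Bai and Lee \cite{nbl}, whose proof builds on the spectral results of \cite{gmmm,mz}. We know of no other proof. From their paper we take the representation of the sparse term by spherical harmonics, and the observation that a direction with independent symmetric columns barely affects $f_L$ or the quadratic regularizers. Other work learns low-rank polynomials \cite{dls} or dense polynomials \cite{yl} with different training procedures.

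Several ideas below come from Bai and Lee \cite{bl}; see also \cite{chen}. These are the regularizer $\|\bW\|_{2,4}^8$, the use of paired neurons for positive and negative parts, the comparison of the gradient along $\bW$ with the Hessian along a random direction, and the reduction of generalization to an operator norm. Their sign randomization goes back to \cite{all}. The link between quadratic parameterizations and the nuclear norm is standard \cite{srebro,dulee}.

It is well known that noisy gradient methods reach second-order stationary points in polynomial time \cite{ge,jin,cdt}. Those proofs follow the iterates for many steps near each saddle. Our one-step argument is shorter, but its polynomial bound is much worse than that of \cite{jin}. It shares the use of drift and stopping times with \cite{cdt}. It is also close in spirit to Pemantle's proof of nonconvergence to unstable points \cite{pemantle}, which tracks a measure of displacement in the unstable directions.

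\section{Preliminaries}

\subsection{Problem Setup}

Let $\mu$ be the uniform distribution on the sphere $\cS^{d-1}(\sqrt d)$. The dataset $\cD_n$ consists of $n$ independent points $\bx_i\sim\mu$ with labels $y_i=f^*(\bx_i)$. Fix integers $k,R\ge1$.

\begin{assumption}[Target]\label{as:target}
$f^*(\bx)=f_k(\bx)+\sum_{i=1}^R\alpha_i(\bbeta_i^T\bx)^{k+1}$, where $f_k$ is a polynomial of degree at most $k$ with $\EE_\mu[f_k^2]=1$, and $|\alpha_i|\le1$, $\|\bbeta_i\|=1$.
\end{assumption}

The network is \eqref{eq:net} with $m$ even, and only $\bW$ is trained. For $j\le m/2$, the vectors $\bw_{0,j}$ are independent and uniform on the unit sphere, and $a_j=1$. Each such neuron has a twin with $\bw_{0,j+m/2}=\bw_{0,j}$ and $a_{j+m/2}=-1$. Hence $f(\cdot\,;\bZero)=0$. We write $\bW_0$ for the matrix of initial weights.

\begin{assumption}[Activation]\label{as:act}
$|\sigma'|,|\sigma''|\le1$ and $\sigma''$ is $1$-Lipschitz. The coefficients $\mu_p(\sigma')$ of $\sigma'$ in the orthonormal Hermite basis are nonzero for $1\le p\le k+1$.
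\end{assumption}

\begin{assumption}[Loss]\label{as:loss}
$\ell(y,z)$ is nonnegative and convex in $z$, with $\ell(y,y)=0$. Its first three derivatives in $z$ are at most $1$ in absolute value.
\end{assumption}

With $\EE_n$ denoting the sample average, the training and test losses are
\[
\hat L(\bW)=\EE_n[\ell(y,f(\bx;\bW))],\qquad L(\bW)=\EE_\mu[\ell(y,f(\bx;\bW))].
\]

Two comments compare these hypotheses with those of \cite{nbl}. First, that paper also lists $\ell\le1$. A bounded convex function on $\RR$ is constant, so read literally this forces $\ell\equiv0$ and makes the theorem trivial for every activation. We drop the condition, which admits for example $\ell(y,z)=\sqrt{1+(z-y)^2}-1$. Second, the Lipschitz bound on $\sigma''$ is not in their list of assumptions, but their proof uses it (Appendices C.1.1 and D.1 there), so we state it. All our other conditions are implied by theirs.

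\paragraph{Notation.} The symbol $\lesssim$ hides constants that depend only on $k$ and $\sigma$, and $d$ is larger than such a constant. We identify $\RR^{d\times m}$ with $\RR^{md}$ and set $\|\bW\|_{2,4}^4=\sum_j\|\bw_j\|^4$, so that $\|\bW\|_F\le m^{1/4}\|\bW\|_{2,4}$. For a symmetric matrix $\bA$, the matrix $\bA_+$ is obtained by replacing its negative eigenvalues with zero. For $d\times d$ matrices, $\|\bA\|_F\le\|\bA\|_*\le\sqrt d\,\|\bA\|_F$. Finally, $\EE_\bu$ averages over the unit sphere, and $n_k\le(d+1)^k$ is the dimension of the space of polynomials of degree at most $k$ on the sphere.

\subsection{Linear and Quadratic Expansion}

Let $\varphi(\bx)=\nabla_\bW f(\bx;\bZero)$. The two Taylor terms in \eqref{eq:net} are
\[
f_L(\bx;\bW)=\langle\varphi(\bx),\bW\rangle,\qquad
f_Q(\bx;\bW)=\frac1{2\sqrt m}\sum_{j=1}^ma_j\,\sigma''(\bw_{0,j}^T\bx)(\bw_j^T\bx)^2 .
\]
Since $|\sigma'|\le 1$, we have $\|\nabla_\bW f(\bx;\bW)\|^2\le d$ for every $\bW$. In particular $\|\varphi(\bx)\|^2\le d$.

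\section{Main Theorem}

Let $\bSigma=\EE_\mu[\varphi(\bx)\varphi(\bx)^T]$. Write $\bPi_{\le r}$ for the projection onto its top $r$ eigenvectors, and $\bPi_{>r}=\bI-\bPi_{\le r}$. The regularizers of \cite{nbl} are
\begin{align*}
\cR_1(\bW)&=\EE_\mu[f_L(\bx;\bPi_{>r}\bW)^2], & \cR_2(\bW)&=\EE_\mu[f_L(\bx;\bPi_{\le r}\bW)^2],\\
\cR_3(\bW)&=\EE_n[f_L(\bx;\bPi_{>r}\bW)^2], & \cR_4(\bW)&=\|\bW\|_{2,4}^8 .
\end{align*}
The objective $L_\lambda=\hat L+\sum_{i=1}^4\lambda_i\cR_i$ is minimized by perturbed gradient descent:
\begin{equation}\label{eq:pgd}
\bW^0=\bZero,\qquad \bW^{t+1}=\bW^t-\eta\big(\nabla L_\lambda(\bW^t)+\bXi_t\big),
\end{equation}
where all entries of all the $\bXi_t$ are independent $\cN(0,\varsigma^2/(md))$ variables.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:target}--\ref{as:loss}, there is a constant $C=C(k,\sigma)$ with the following property. Let $\eps,\delta\in(0,1)$, and suppose that
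\[
d\ge C,\qquad n\ge CR^2d^k\eps^{-2},\qquad m\ge dn^5\delta^{-2},\qquad 1\le r\le n .
\]
Then there are positive parameters $\lambda_1,\dots,\lambda_4,\varsigma,\eta$ for which, with probability at least $1-5\delta-e^{-d}$ over $\bW_0$, $\cD_n$ and the noise, the iteration \eqref{eq:pgd} satisfies $L(\bW^{\mathscr T})\le\eps$ at some time $\mathscr T\le m^C$. The parameters depend on the target only through $k$ and $R$.
\end{theorem}

\textbf{Remark 1.} Theorem 1 of \cite{nbl} asserts that such parameters exist when $n\gtrsim d^k\poly(R)\max(\eps^{-2},\log d)$ and the width is a large enough polynomial. It follows from Theorem~\ref{thm:main} with $\delta=d^{-8}$, including the cutoff $r=n_k$ and the probability $1-d^{-7}$ that appear in its proof. In both results $\mathscr T$ is a random time bounded by $\poly(m)$. Our exponent in this bound is larger, and we do not optimize it.

\textbf{Remark 2.} We choose different weights from those in the proof of \cite{nbl}. There $\lambda_2$ is of order $\eps$, so that $f_L$ can fit $f_k$. We make no claim about that particular choice or about the spectrum of $\bSigma$, neither of which is part of the theorem. With our weights $f_L$ is $O(\eps)$ on average, so the quadratic term attains the sample complexity $d^k$ by itself. The advantage over the QuadNTK reported in \cite{nbl} is measured against the upper bound of \cite{bl}, which is therefore loose for dense polynomials.

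\section{Proof Sketch}

\subsection{Expressivity}

The first lemma represents the whole target by the quadratic term at infinite width.

\begin{lemma}[QuadNTK expresses both components]\label{lem:rep}
Let $\rho^4=C_0R^2d^{k-1}$, where $C_0=C_0(k,\sigma)\ge1$ is large enough. There is a symmetric $d\times d$ matrix $\bA(\bu)$, whose entries are polynomials in $\bu$, such that for all $\bx\in\cS^{d-1}(\sqrt d)$,
\[
f^*(\bx)=\EE_\bu\big[\sigma''(\bu^T\bx)\,\bx^T\bA(\bu)\bx\big],\qquad
\EE_\bu\|\bA(\bu)\|_*^2\le\frac{\rho^4}{48},\qquad
\sup_{\|\bu\|=1}\|\bA(\bu)\|_F^2\le\frac{n_k\rho^4}{48}.
\]
\end{lemma}

Fix $\eps_0\in(0,1)$, which will be a small multiple of $\eps$. For the rest of the paper we assume
\begin{equation}\label{eq:sizes}
n\ge\max\big(d\rho^4\eps_0^{-2},\,n_k,\,r\big),\qquad m\ge dn^5\delta^{-2},
\end{equation}
and we set
\begin{equation}\label{eq:params}
\lambda_1=\lambda_2=\lambda_3=\Lambda:=\frac n{\delta\eps_0},\qquad \lambda_4=\eps_0\rho^{-8}.
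\end{equation}
Thus $L_\lambda=\hat L+\Lambda\cP+\lambda_4\cR_4$, where $\cP=\cR_1+\cR_2+\cR_3$.

We never construct a finite network that fits $f^*$. Instead we use $\bA$ to define the covariance of a random direction $\bV\in\RR^{d\times m}$, which appears only in the analysis. Given $\bW_0$, its columns are independent, with
\[
\bv_j\sim\cN\Big(\bZero,\ \frac4{\sqrt m}\big(a_j\bA(\bw_{0,j})\big)_+\Big).
\]

\begin{lemma}[A good random direction]\label{lem:dir}
With probability at least $1-2\delta$ over $\bW_0$ and $\cD_n$:
\begin{enumerate}[(a)]
\item $\EE_n\big|\EE_\bV f_Q(\bx;\bV)-f^*(\bx)\big|\le\eps_0$;
\item $\EE_\bV\|\bV\|_{2,4}^4\le\rho^4$, and hence $\EE_\bV\|\bV\|_{2,4}^2\le\rho^2$;
\item $\EE_\bV\langle\bz,\bV\rangle^2\le\eps_0/\Lambda$ for every $\bz\in\RR^{md}$ with $\|\bz\|^2\le d$.
\end{enumerate}
\end{lemma}

The next lemma controls the linear term.

\begin{lemma}[The penalty controls the NTK]\label{lem:lin}
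With probability at least $1-\delta$, for all $\bW$, both $\EE_n|f_L(\bx;\bW)|$ and $\EE_\mu|f_L(\bx;\bW)|$ are at most $\Lambda\cP(\bW)+\eps_0$.
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:expr}.

\subsection{Landscape}

\begin{definition}
A point $\bz$ is a $\gamma$-second-order stationary point ($\gamma$-SOSP) of $F$ if $\|\nabla F(\bz)\|\le\gamma$ and $\nabla^2F(\bz)\succeq-\gamma\bI$.
\end{definition}

When $f_L$ is small, the derivative of the network in the direction $\bW$ is about $2f$. Its second derivative in the direction $\bV$ is about $2f^*$ on average. By convexity of $\ell$, the corresponding difference of derivatives of the loss bounds the loss itself. The Taylor errors have degree at most $3$ in $\|\bW\|_{2,4}$, so $\cR_4$ absorbs them however large $\bW$ is. Appendix~\ref{app:land} carries this out.

\begin{lemma}\label{lem:land}
On the events of Lemmas \ref{lem:dir} and \ref{lem:lin}, every $m^{-1}$-SOSP $\bW$ of $L_\lambda$ satisfies $L_\lambda(\bW)\le C_1\eps_0$, where $C_1$ is an absolute constant.
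\end{lemma}

\subsection{Optimization}

The convergence result concerns a general function, and needs smoothness only near a sublevel set.

\begin{theorem}\label{thm:opt}
Let $F:\RR^D\to[0,\infty)$ be $C^2$, and let $b>0$, $B\ge2$, $\gamma\in(0,1)$. Suppose that on each closed unit ball centered in $\{F\le b\}$, we have $\|\nabla F\|\le B$ and $\|\nabla^2F\|_{op}\le B$, and $\nabla^2F$ is $B$-Lipschitz in the Frobenius norm. Set
\[
\eta=B^{-2},\qquad s=\frac{(\eta\gamma)^4}{6400D},\qquad \varsigma=\frac s\eta,\qquad T=\Big\lceil\frac{\eta b}{s^2}\Big\rceil .
\]
Let $\bz_{t+1}=\bz_t-\eta(\nabla F(\bz_t)+\bXi_t)$, with independent $\bXi_t\sim\cN(\bZero,\varsigma^2\bI/D)$. Then one of $\bz_0,\dots,\bz_T$ is a $\gamma$-SOSP, except with probability at most $(F(\bz_0)+1)/b+2Te^{-cD}$. Here $c>0$ is an absolute constant.
\end{theorem}

The proof, in Appendix~\ref{app:opt}, subtracts from $F$ a reward for the part of the gradient that lies in directions of negative curvature. To first order, a gradient step can only enlarge this part. At a saddle, noise of size $s$ increases the reward by order $s$, while it increases $F$ by only order $s^2$.

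\subsection{Generalization}

A small value of $L_\lambda$ makes $f_L$ negligible and bounds $\|\bW\|_{2,4}$. Uniform convergence for $f_Q$ on a ball then gives the last step, proved in Appendix~\ref{app:gen}.

\begin{theorem}\label{thm:gen}
On the event of Lemma~\ref{lem:lin}, and outside a further event of probability at most $e^{-d}$, every $\bW$ with $L_\lambda(\bW)\le C_1\eps_0$ satisfies $L(\bW)\le C_2\eps_0$. Here $C_2\ge 1$ is an absolute constant.
\end{theorem}

Appendix~\ref{app:main} combines these statements into Theorem~\ref{thm:main}.

\section{Conclusion}

For the quadratic term of a wide network, a dense polynomial of degree $k$ obeys the same norm bound as a sparse polynomial of degree $k+1$. The guarantee of \cite{nbl} thus holds without any division of the target between two Taylor terms. The proof uses the structure of the target only through Lemma~\ref{lem:rep}, so it applies to any function with such a representation. It would be interesting to find a natural class of targets for which, with a generic activation, the two terms together provably need fewer samples than either one alone.

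\begin{thebibliography}{99}
\small
\bibitem{all} Z. Allen-Zhu, Y. Li and Y. Liang. Learning and generalization in overparameterized neural networks, going beyond two layers. \emph{NeurIPS}, 2019.
\bibitem{bl} Y. Bai and J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. \emph{ICLR}, 2020. arXiv:1910.01619.
\bibitem{chen} M. Chen, Y. Bai, J. D. Lee, T. Zhao, H. Wang, C. Xiong and R. Socher. Towards understanding hierarchical learning: Benefits of neural representations. \emph{NeurIPS}, 2020. arXiv:2006.13436.
\bibitem{cdt} X. Chen, S. S. Du and X. T. Tong. On stationary-point hitting time and ergodicity of stochastic gradient Langevin dynamics. \emph{JMLR}, 21(68):1--41, 2020.
\bibitem{chizat} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{daixu} F. Dai and Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
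\bibitem{dls} A. Damian, J. D. Lee and M. Soltanolkotabi. Neural networks can learn representations with gradient descent. \emph{COLT}, 2022.
\bibitem{dulee} S. S. Du and J. D. Lee. On the power of over-parametrization in neural networks with quadratic activation. \emph{ICML}, 2018.
\bibitem{ge} R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. \emph{COLT}, 2015.
\bibitem{gmmm} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 49(2), 2021.
\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{jin} C. Jin, P. Netrapalli, R. Ge, S. M. Kakade and M. I. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. \emph{Journal of the ACM}, 68(2), 2021. arXiv:1902.04811.
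\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{mz} A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. \emph{Annals of Statistics}, 50(5), 2022.
\bibitem{nbl} E. Nichani, Y. Bai and J. D. Lee. Identifying good directions to escape the NTK regime and efficiently learn low-degree plus sparse polynomials. \emph{NeurIPS}, 2022. arXiv:2206.03688.
\bibitem{pemantle} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 18(2), 1990.
\bibitem{srebro} N. Srebro, J. Rennie and T. Jaakkola. Maximum-margin matrix factorization. \emph{NIPS}, 2004.
\bibitem{vw} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
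\bibitem{yl} Y. Yang and P. Li. Gradient descent with projection finds over-parameterized neural networks for learning low-degree polynomials with nearly minimax optimal rate. arXiv:2603.21062, 2026.
\end{thebibliography}

\appendix

\section{Spherical Harmonics: Technical Background}\label{app:harm}

Let $\cH_p$ be the space of homogeneous harmonic polynomials of degree $p$ on $\RR^d$, so that $\dim\cH_p\le d^p$. We use three standard facts; see \cite[Chapter 1]{daixu}, and \cite{gmmm} for the limit in (H3).
\begin{enumerate}[label=(H\arabic*)]
\item On the sphere, the polynomials of degree at most $k$ form the orthogonal sum $\cH_0\oplus\dots\oplus\cH_k$. The squares of the elements of an orthonormal basis add up to the constant $n_k$. Hence $\sup q^2\le n_k\EE[q^2]$ for every such polynomial $q$.
\item If $h\in\cH_p$ with $p\ge1$, then its partial derivatives lie in $\cH_{p-1}$, and
\[
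\EE_\mu\|\nabla h\|^2=\frac{p^2+p(p+d-2)}d\,\EE_\mu[h^2].
\]
The two terms are the radial and tangential parts of the gradient.
\item (Funk--Hecke.) There are numbers $c_p=c_p(d)$ such that
\[
\EE_\bu\big[\sigma''(\bu^T\bx)\,h(\sqrt d\,\bu)\big]=c_p\,h(\bx)\qquad\text{for all }h\in\cH_p,\ \bx\in\cS^{d-1}(\sqrt d),
\]
and $c_p\sqrt{\dim\cH_p}\to\mu_p(\sigma'')$ as $d\to\infty$.
\end{enumerate}
Gaussian integration by parts gives $\mu_p(\sigma'')=\sqrt{p+1}\,\mu_{p+1}(\sigma')$. Assumption~\ref{as:act} therefore implies
\begin{equation}\label{eq:cp}
c_p^{-2}\lesssim d^{\,p}\qquad(0\le p\le k).
\end{equation}

\section{Expressivity Proofs}\label{app:expr}

\subsection{Proof of Lemma~\ref{lem:rep}}

\begin{proof}
Say that $\bA$ represents the function $\EE_\bu[\sigma''(\bu^T\bx)\bx^T\bA(\bu)\bx]$ at cost $\EE_\bu\|\bA(\bu)\|_*^2$. By (H1), on the sphere $f_k=h_0+\dots+h_k$, with $h_p\in\cH_p$ and $\EE_\mu[h_p^2]\le1$. We represent each $h_p$ and each sparse term at cost $\lesssim d^{k-1}$, using (H3) and \eqref{eq:cp}.

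\emph{Degree $0$.} Since $\|\bx\|^2=d$, the matrix $h_0\bI/(c_0d)$ represents $h_0$ at cost $\lesssim1$.

\emph{Degree $1$.} Write $h_1(\bx)=\bb^T\bx$, where $\|\bb\|\le1$. By (H3), $\EE_\bu[\sigma''(\bu^T\bx)\sqrt d\,\bu]=c_1\bx$, so $\EE_\bu[\sigma''(\bu^T\bx)\,\bu^T\bx]=c_1\sqrt d$. Hence $(\bb\bu^T+\bu\bb^T)/(2c_1\sqrt d)$ represents $h_1$ at cost at most $1/(c_1^2d)\lesssim1$.

\emph{Degree $2\le p\le k$.} The entries of $\nabla^2h_p$ lie in $\cH_{p-2}$. By (H3) and Euler's identity \eqref{eq:euler},
\[
\bA(\bu)=\frac{(\nabla^2h_p)(\sqrt d\,\bu)}{p(p-1)\,c_{p-2}}
\]
represents $h_p$. Applying (H2) twice gives $\EE_\mu\|\nabla^2h_p\|_F^2\lesssim1$. So the cost is at most $d\,\EE_\bu\|\bA(\bu)\|_F^2\lesssim d\cdot d^{p-2}\le d^{k-1}$.

\emph{Sparse terms.} For a unit vector $\bbeta$, write $(\bbeta^T\bx)^{k-1}=\sum_{p<k}q_p(\bx)$ on the sphere, with $q_p\in\cH_p$. Then $\sum_{p<k}c_p^{-1}q_p(\sqrt d\,\bu)\,\bbeta\bbeta^T$ represents $(\bbeta^T\bx)^{k+1}$, at cost
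\[
\sum_{p<k}c_p^{-2}\,\EE_\mu[q_p^2]\lesssim d^{k-1}\,\EE_\mu[(\bbeta^T\bx)^{2k-2}]\lesssim d^{k-1}.
\]

Add these $k+1+R$ matrices, with the coefficients $\alpha_i$ on the sparse terms. The square root of the cost is a norm, so the sum has cost $\lesssim R^2d^{k-1}$. Its entries have degree at most $k$, and applying (H1) to each entry gives the uniform bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dir}}

\begin{proof}
Write $\bA_j=\bA(\bw_{0,j})$. By \eqref{eq:sizes}, $2dn/m\le\delta$.

(a) Combining each neuron with its twin, and using $\bA_+-(-\bA)_+=\bA$, we get
\[
\EE_\bV f_Q(\bx;\bV)=\frac2m\sum_{j\le m/2}\sigma''(\bw_{0,j}^T\bx)\,\bx^T\bA_j\bx .
\]
For fixed $\bx$, the summands are independent, with mean $f^*(\bx)$ and second moment at most $d^2\rho^4$. So the left side of (a) has second moment at most $2d^2\rho^4/m$. By Markov's inequality, (a) fails with probability at most $2d^2\rho^4/(m\eps_0^2)\le2dn/m$.

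(b) A vector $\bv\sim\cN(\bZero,\bK)$ satisfies $\EE\|\bv\|^4\le3(\Tr\bK)^2$. Since $\Tr\bA_++\Tr(-\bA)_+=\|\bA\|_*$,
\[
\EE_\bV\|\bV\|_{2,4}^4\le\frac2m\sum_{j\le m/2}24\|\bA_j\|_*^2 .
\]
The summands are independent, have mean at most $\rho^4/2$, and lie in $[0,dn\rho^4/2]$. Each therefore has variance at most $dn\rho^8/4$. By Chebyshev's inequality, (b) fails with probability at most $2dn/m$.

(c) The covariance of $\bV$ is block diagonal, with operator norm at most $4m^{-1/2}\max_j\|\bA_j\|_F\le\rho^2\sqrt{n/m}$. Thus, for every $\bW_0$,
\[
\EE_\bV\langle\bz,\bV\rangle^2\le d\rho^2\sqrt{\frac nm}\le\frac{d\rho^2\delta}{n^2}\le\frac{\delta\eps_0^2}n=\frac{\eps_0}\Lambda .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lin}}

\begin{proof}
Fix $\bW_0$. Let $(\omega_i,\be_i)$ range over those of the top $r$ eigenpairs of $\bSigma$ that have $\omega_i>0$. Eigenvectors with eigenvalue zero are almost surely orthogonal to $\varphi(\bx)$. So Cauchy--Schwarz gives, almost surely and for all $\bW$,
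\[
f_L(\bx;\bPi_{\le r}\bW)^2\le K(\bx)\,\cR_2(\bW),\qquad K(\bx):=\sum_i\omega_i^{-1}\langle\be_i,\varphi(\bx)\rangle^2 .
\]
We have $\EE_\mu K\le r\le n$. By Markov's inequality, $\EE_nK\le n/\delta=\Lambda\eps_0$ with probability at least $1-\delta$. On this event, since $\Lambda\eps_0\ge1$,
\[
\EE_n|f_L|\le\sqrt{\Lambda\eps_0\cR_2}+\sqrt{\cR_3}\le2\sqrt{\Lambda\eps_0\cP}\le\Lambda\cP+\eps_0 .
\]
The same bound holds for $\EE_\mu|f_L|\le\sqrt{\cR_2}+\sqrt{\cR_1}$.
\end{proof}

\section{Landscape Proofs}\label{app:land}

\subsection{Taylor Estimates}

Fix any $\bW$ and put $\theta=\|\bW\|_{2,4}/\rho$, so that $\lambda_4\cR_4(\bW)=\eps_0\theta^8$. Functions and their derivatives are evaluated at $\bW$ unless another argument is shown. By \eqref{eq:sizes}, $m\ge d^3n^3\ge d^6\rho^{12}\eps_0^{-4}$, that is,
\begin{equation}\label{eq:small}
d^{3/2}m^{-1/4}\rho^3\le\eps_0 .
\end{equation}
H\"older's inequality then gives, for any $\bV$ and any $\bx$ on the sphere,
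\[
\frac1{\sqrt m}\sum_j|\bw_j^T\bx|\,(\bv_j^T\bx)^2\le d^{3/2}m^{-1/4}\|\bW\|_{2,4}\|\bV\|_{2,4}^2\le\eps_0\theta\,\|\bV\|_{2,4}^2/\rho^2 .
\]
Expand $\sigma$, $\sigma'$ and $\sigma''$ around $\bw_{0,j}^T\bx$. Since $\sigma''$ is $1$-Lipschitz, this bound (with $\bV=\bW$ for the first two lines) yields
\begin{align}
|f-f_L-f_Q|&\le\eps_0\theta^3/6,\label{eq:t0}\\
|\langle\nabla f,\bW\rangle-f_L-2f_Q|&\le\eps_0\theta^3/2,\label{eq:t1}\\
|\nabla^2f[\bV,\bV]-2f_Q(\bx;\bV)|&\le\eps_0\theta\,\|\bV\|_{2,4}^2/\rho^2.\label{eq:t2}
\end{align}

\subsection{Proof of Lemma~\ref{lem:land}}

\begin{proof}
Let $\bV$ be the random direction of Lemma~\ref{lem:dir}. For a function $F$ of the weights, define
\[
\Gamma F=\langle\nabla F(\bW),\bW\rangle-\EE_\bV\nabla^2F(\bW)[\bV,\bV].
\]
This is linear in $F$, so we can treat the three parts of $L_\lambda$ separately.

\textbf{The Empirical Loss.} By \eqref{eq:t0} and \eqref{eq:t1}, $|\langle\nabla f,\bW\rangle-2f|\le|f_L|+\eps_0\theta^3$. By \eqref{eq:t2} and Lemma~\ref{lem:dir}(a,b), $\EE_n|\EE_\bV\nabla^2f[\bV,\bV]-2y|\le\eps_0(\theta+2)$. Together with Lemma~\ref{lem:lin}, these give
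\[
\EE_n\big|\Gamma f-2(f-y)\big|\le\Lambda\cP+\eps_0(\theta^3+\theta+3).
\]
Let $\ell',\ell''$ be the derivatives of $\ell(y,\cdot)$ at $f$. Convexity and $\ell(y,y)=0$ give $\ell'\cdot(f-y)\ge\ell(y,f)$. Lemma~\ref{lem:dir}(c) gives $\EE_\bV\langle\nabla f,\bV\rangle^2\le\eps_0$. Since $|\ell'|,|\ell''|\le1$, the chain rule shows that
\[
\Gamma\hat L=\EE_n\big[\ell'\,\Gamma f-\ell''\,\EE_\bV\langle\nabla f,\bV\rangle^2\big]\ge2\hat L-\Lambda\cP-\eps_0(\theta^3+\theta+4).
\]

\textbf{The Quadratic Regularizers.} Both $\cR_1+\cR_2=\EE_\mu\langle\varphi(\bx),\cdot\rangle^2$ and $\cR_3=\EE_n\langle\bPi_{>r}\varphi(\bx),\cdot\rangle^2$ are averages of the forms in Lemma~\ref{lem:dir}(c). Therefore
\[
\Gamma(\Lambda\cP)=2\Lambda\cP-2\Lambda\,\EE_\bV\cP(\bV)\ge2\Lambda\cP-4\eps_0 .
\]

\textbf{The Norm Regularizer.} We have $\cR_4=S^2$ with $S=\sum_j\|\bw_j\|^4$. By H\"older's inequality, $|\langle\nabla S,\bV\rangle|\le4\|\bW\|_{2,4}^3\|\bV\|_{2,4}$ and $\nabla^2S[\bV,\bV]\le12\|\bW\|_{2,4}^2\|\bV\|_{2,4}^2$. Hence $\nabla^2\cR_4[\bV,\bV]\le56\|\bW\|_{2,4}^6\|\bV\|_{2,4}^2$. By homogeneity and Lemma~\ref{lem:dir}(b),
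\[
\Gamma(\lambda_4\cR_4)\ge\eps_0(8\theta^8-56\theta^6).
\]

Adding the three bounds and using $\hat L\ge0$, we obtain for every $\bW$
\begin{equation}\label{eq:global}
\Gamma L_\lambda\ge L_\lambda(\bW)+\eps_0\big(7\theta^8-56\theta^6-\theta^3-\theta-8\big).
\end{equation}
If $\bW$ is an $m^{-1}$-SOSP, then by \eqref{eq:small},
\[
\Gamma L_\lambda\le\frac{\|\bW\|_F+\EE_\bV\|\bV\|_F^2}m\le m^{-3/4}\rho\,\theta+m^{-1/2}\rho^2\le\eps_0(\theta+1).
\]
The lemma follows with $C_1=\max_{\theta\ge0}\,(9+2\theta+\theta^3+56\theta^6-7\theta^8)$.
\end{proof}

\section{Optimization Proofs}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We may assume $F(\bz_0)\le b$. Put $\bxi_t=\eta\bXi_t\sim\cN(\bZero,s^2\bI/D)$. By concentration of the Gaussian norm, $s/2\le\|\bxi_t\|\le2s$ for all $t<T$, except with probability $2Te^{-cD}$. Condition on this event. The $\bxi_t$ remain independent and rotation invariant.

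\textbf{The Potential.} At a point $\bz$, write
\[
\bg=\eta\nabla F(\bz),\qquad\bH=\eta\nabla^2F(\bz),\qquad\bN=(-\bH)_+,
\]
so that $\bN\succeq0$ and $\bN\bH=-\bN^2$. On the unit balls in the hypothesis, $\|\bg\|$, $\|\bH\|_{op}$ and $\|\bN\|_{op}$ are at most $1/B\le1/2$, and $\bH$ is $1$-Lipschitz in the Frobenius norm. So is $\bN$, because $\bA\mapsto\bA_+$ is the Euclidean projection onto the convex cone of positive semidefinite matrices. Define
\[
G(\bz)=\eta\big(F(\bz)+1\big)-\psi(\bN\bg),\qquad
\psi(\bq)=\begin{cases}\|\bq\|^2/(400s),&\|\bq\|\le10s,\\ (\|\bq\|-5s)/20,&\|\bq\|>10s.\end{cases}
\]
The Huber function $\psi$ is convex, increasing in $\|\bq\|$, and $\frac1{20}$-Lipschitz. On the same balls, $0\le\psi(\bN\bg)\le B^{-2}=\eta$, so
\begin{equation}\label{eq:sandwich}
\eta F\le G\le\eta(F+1).
\end{equation}

\textbf{One Step.} Suppose $F(\bz)\le b$. Let $\bz'=\bz-\bDelta$ with $\bDelta=\bg+\bxi$, and let primes denote values at $\bz'$. Since $\|\bDelta\|\le\frac12+2s\le1$, Taylor's theorem gives
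\begin{equation}\label{eq:descent}
\eta F(\bz')-\eta F(\bz)\le-\langle\bg,\bDelta\rangle+\tfrac12\|\bDelta\|^2=-\tfrac12\|\bg\|^2+\tfrac12\|\bxi\|^2,
\end{equation}
as well as $\|\bg'-(\bg-\bH\bDelta)\|\le\frac12\|\bDelta\|^2$. Put $\bq=(\bI+\bN)\bN\bg$, so that $\bN(\bg-\bH\bDelta)=\bq+\bN^2\bxi$. Writing $\bN'\bg'=\bN\bg'+(\bN'-\bN)\bg'$, we find
\begin{equation}\label{eq:reward}
\|\bN'\bg'-(\bq+\bN^2\bxi)\|\le\tfrac12\|\bDelta\|^2+\|\bDelta\|\big(\|\bg\|+\|\bDelta\|\big)\le5\big(\|\bg\|^2+\|\bxi\|^2\big).
\end{equation}
Also $\psi(\bq)\ge\psi(\bN\bg)$, because $\bI+\bN\succeq\bI$. Combining this with \eqref{eq:descent}, \eqref{eq:reward}, the Lipschitz bound on $\psi$ and $\|\bxi\|\le2s$ gives
\[
\EE\,G(\bz')-G(\bz)\le-\tfrac14\|\bg\|^2+3s^2-J,\qquad J:=\EE\,\psi(\bq+\bN^2\bxi)-\psi(\bq).
\]
By Jensen's inequality, $J\ge0$.

We claim that the right side is at most $-s^2$ whenever $\bz$ is not a $\gamma$-SOSP. This is clear if $\|\bg\|\ge4s$. Otherwise $\|\bg\|<4s\le\eta\gamma$, so it is the Hessian condition that fails, and $\|\bN\|_{op}>\eta\gamma$. Moreover $\|\bq\|+\|\bN^2\bxi\|\le8s+2s$, so only the quadratic piece of $\psi$ enters $J$. By rotation invariance,
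\[
J=\frac{\EE\|\bN^2\bxi\|^2}{400s}=\frac{\Tr(\bN^4)\,\EE\|\bxi\|^2}{400sD}\ge\frac{(\eta\gamma)^4s}{1600D}=4s^2,
\]
which proves the claim.

\textbf{Stopping.} Let $\tau$ be the first $t$ such that $\bz_t$ is a $\gamma$-SOSP, or $F(\bz_t)>b$, or $t=T$. By the claim, $G(\bz_t)+s^2t$ stopped at $\tau$ is a supermartingale. Hence
\[
\EE\big[G(\bz_\tau)+s^2\tau\big]\le G(\bz_0)\le\eta\big(F(\bz_0)+1\big).
\]
The point $\bz_\tau$ is within distance $1$ of $\{F\le b\}$, so \eqref{eq:sandwich} holds there. Thus $G(\bz_\tau)+s^2\tau$ is nonnegative, and it is at least $\eta b$ if $\bz_\tau$ is not a $\gamma$-SOSP. By Markov's inequality, the latter has probability at most $(F(\bz_0)+1)/b$.
\end{proof}

\section{Generalization Proofs}\label{app:gen}

In this appendix all hidden constants are absolute. Let $\zeta_1,\dots,\zeta_n$ be independent uniform signs, and write $\|X\|_{(d)}=(\EE|X|^d)^{1/d}$. We use two standard inequalities, both with the convex function $t\mapsto t^d$.
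\begin{itemize}
\item \emph{Symmetrization} \cite[Lemma 2.3.1]{vw}. For a class of integrable functions $g$,
\[
\Big\|\sup_g|(\EE_n-\EE_\mu)g|\Big\|_{(d)}\le2\,\Big\|\sup_g\Big|\frac1n\sum_i\zeta_ig(\bx_i)\Big|\Big\|_{(d)}.
\]
\item \emph{Contraction} \cite[Theorem 4.12]{lt}. If $\phi_1,\dots,\phi_n$ are $1$-Lipschitz with $\phi_i(0)=0$, and $\bz$ ranges over a bounded subset of $\RR^n$, then
\[
\Big\|\sup_\bz\Big|\sum_i\zeta_i\phi_i(z_i)\Big|\Big\|_{(d)}\le2\,\Big\|\sup_\bz\Big|\sum_i\zeta_iz_i\Big|\Big\|_{(d)}.
\]
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Fix $\bW_0$. For a unit vector $\bu$, let $\bM(\bu)=\frac1n\sum_i\zeta_i\sigma''(\bu^T\bx_i)\bx_i\bx_i^T$.

\textbf{An Operator Norm.} For a unit vector $\bv$, the variable $\bv^T\bx$ is sub-Gaussian with an absolute constant \cite[Theorem 3.4.6]{vershynin}. So $\bv^T\bM(\bu)\bv$ is an average of independent centered sub-exponential variables. By Bernstein's inequality \cite[Corollary 2.8.3]{vershynin}, its absolute value is $\lesssim\sqrt{a/n}+a/n$, except with probability $2e^{-a}$. Take $a=3d+t$, and take a union bound over a $\frac14$-net of size at most $9^d$. The operator norm is at most twice the maximum over the net. Since $n\ge d$, we get an absolute constant $C'$ such that
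\[
\PP\Big(\|\bM(\bu)\|_{op}>C'\sqrt{d/n}\,(3+t/d)\Big)\le2e^{-t}\qquad(t\ge0).
\]
Integrating this tail and using $(d!)^{1/d}\le d$ gives, uniformly in $\bu$,
\begin{equation}\label{eq:op}
\big\|\,\|\bM(\bu)\|_{op}\big\|_{(d)}\lesssim\sqrt{d/n}.
\end{equation}

\textbf{Uniform Convergence.} Let all suprema be over the ball $\|\bW\|_{2,4}^8\le C_1\rho^8$, and put
\[
Z=\sup_\bW\big|(\EE_n-\EE_\mu)\,\ell(y,f_Q(\bx;\bW))\big|.
\]
Symmetrize, and then apply contraction, conditionally on the data, to $\phi_i(z)=\ell(y_i,y_i+z)$. This gives
\[
\|Z\|_{(d)}\le4\,\Big\|\sup_\bW\Big|\frac1n\sum_i\zeta_i\big(f_Q(\bx_i;\bW)-f^*(\bx_i)\big)\Big|\Big\|_{(d)}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:rep},
\begin{align*}
\Big|\frac1n\sum_i\zeta_if_Q(\bx_i;\bW)\Big|&=\Big|\frac1{2\sqrt m}\sum_ja_j\bw_j^T\bM(\bw_{0,j})\bw_j\Big|\le\|\bW\|_{2,4}^2\Big(\frac1m\sum_j\|\bM(\bw_{0,j})\|_{op}^2\Big)^{1/2},\\
\Big|\frac1n\sum_i\zeta_if^*(\bx_i)\Big|&=\big|\EE_\bu\Tr\big(\bA(\bu)\bM(\bu)\big)\big|\le\rho^2\big(\EE_\bu\|\bM(\bu)\|_{op}^2\big)^{1/2}.
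\end{align*}
Jensen's inequality for $t\mapsto t^{d/2}$ and \eqref{eq:op} now give $\|Z\|_{(d)}\lesssim\rho^2\sqrt{d/n}\le\eps_0$. By Markov's inequality, $Z\le e\|Z\|_{(d)}\lesssim\eps_0$, except with probability $e^{-d}$.

\textbf{The Test Loss.} Suppose $L_\lambda(\bW)\le C_1\eps_0$. Then $\bW$ lies in the ball above, and $\Lambda\cP(\bW)\le C_1\eps_0$. By \eqref{eq:t0} and Lemma~\ref{lem:lin}, both $\EE_n|f-f_Q|$ and $\EE_\mu|f-f_Q|$ are $\lesssim\eps_0$. Since $\ell$ is $1$-Lipschitz in its second argument,
\[
L(\bW)\le\hat L(\bW)+\EE_n|f-f_Q|+Z+\EE_\mu|f-f_Q|\lesssim\eps_0 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\eps_0=\eps/C_2$. For $C$ large enough, the hypotheses of the theorem imply \eqref{eq:sizes}. Choose the weights as in \eqref{eq:params}. We apply Theorem~\ref{thm:opt} to $F=L_\lambda$, with $D=md$, $b=m$ and $\gamma=1/m$.

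To check its hypothesis, note that $d,\Lambda\le m$ and $1/m\le\lambda_4\le1$. If $L_\lambda(\bW)\le m$, then $\|\bW\|_{2,4}^8\le m^2$, so $\|\bW\|_F\le\sqrt m$. The gradient, the Hessian and the Lipschitz constant of the Hessian of $f(\bx;\cdot)$ are bounded everywhere by $m^{O(1)}$. By the chain rule and Assumption~\ref{as:loss}, the same holds for $\hat L$. The penalty $L_\lambda-\hat L$ is a polynomial of degree $8$ in $md$ variables, with coefficients bounded by $m^{O(1)}$. Its first three derivatives are therefore bounded by $m^{O(1)}$ on $\{\|\bW\|_F\le\sqrt m+1\}$. So we may take $B$ to be a fixed power of $m$. This determines $\eta$ and $\varsigma$, and gives $T\le m^{O(1)}$.

By Lemma~\ref{lem:rep}, $L_\lambda(\bZero)\le\sup|f^*|\le d\rho^2\le n$. Hence, for every $\bW_0$ and $\cD_n$, some iterate $\bW^{\mathscr T}$ with $\mathscr T\le T$ is an $m^{-1}$-SOSP, except with probability at most
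\[
\frac{n+1}m+2Te^{-cmd}\le\frac{n+2}m\le2\delta .
\]
The events of Lemma~\ref{lem:dir}, Lemma~\ref{lem:lin} and Theorem~\ref{thm:gen} fail with total probability at most $3\delta+e^{-d}$. When nothing fails, Lemma~\ref{lem:land} gives $L_\lambda(\bW^{\mathscr T})\le C_1\eps_0$, and Theorem~\ref{thm:gen} gives $L(\bW^{\mathscr T})\le C_2\eps_0=\eps$.
\end{proof}

\end{document}
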